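\documentclass[a4paper,oneside]{article}
\usepackage{amssymb,amsmath,amsthm,bm}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inpro}[1]{\langle#1\rangle_h}
\newcommand{\Ah}{\mathcal A_h}
\newcommand{\Bh}{\mathcal B_h}
\newcommand{\Ch}{\mathcal C_h}
\newcommand{\Rh}{\mathcal R_h}
\newcommand{\Sh}{\mathcal S_h}
\newcommand{\Th}{\mathcal T_h}
\newcommand{\cM}{\mathcal M_h}
\newcommand{\cN}{\mathcal N_h}
\newcommand{\tA}{\widetilde{\mathcal A_h}}
\newcommand{\tR}{\widetilde{\mathcal R_h}}
\newcommand{\oR}{\overline{\mathcal R_h}}
\newcommand{\nA}[1]{\norm{#1}_{\Ah}}
\newcommand{\nt}[1]{\norm{#1}_{\tA}}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\numberwithin{equation}{section}

\begin{document}
\title{\Large\bf A short convergence proof for a two-level algorithm for HDG methods for diffusion problems}
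\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the convergence estimate of Li, Xie and Zhang for a two-level algorithm for hybridizable discontinuous Galerkin (HDG) methods. The assumptions are theirs: a conforming and shape regular triangulation, a local norm equivalence for the HDG energy, a sufficiently accurate auxiliary problem and solver, and either a suitable symmetric smoother or one Gauss-Seidel sweep. We bound the smoothed error directly by the energy that the algorithm removes, so that neither the Xu-Zikatanov (X-Z) identity nor any other result of multigrid theory is needed. The argument uses no elliptic regularity and no quasi-uniformity, and it gives a slightly sharper bound.
\end{abstract}

\section{Introduction}

Hybridizable discontinuous Galerkin (HDG) methods were given a common framework by Cockburn, Gopalakrishnan and Lazarov \cite{CGL} (2009). In these methods the potential and the flux are eliminated element by element, and what remains is a symmetric positive definite (SPD) system for a multiplier on the faces of the mesh. The weak Galerkin (WG) methods of Wang and Ye \cite{WY} can be reduced to systems of the same kind.

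Several multilevel solvers for these systems have been studied. Gopalakrishnan and Tan \cite{GT} (2009) and Cockburn et al.\ \cite{CDGT} (2014) analyzed multigrid cycles on quasi-uniform grids under elliptic regularity assumptions, and Li and Xie \cite{LX} (2014) analyzed a two-level algorithm for WG methods without regularity. Li, Xie and Zhang \cite{LXZ} (2015) then removed both restrictions for HDG methods. Their algorithm combines a smoother with an inexact correction in the continuous piecewise linear space, which serves as an auxiliary space in the sense of \cite{Xu96}. Their proof starts from an extension of the Xu-Zikatanov (X-Z) identity \cite{XZ,Chen}, for whose derivation they refer to \cite{LX}. Five lemmas then treat symmetric smoothers, and three more treat the Gauss-Seidel sweep.

Algebraic two-grid theory, surveyed in \cite{Notay15}, offers a second route. One starts from the identity of Falgout, Vassilevski and Zikatanov \cite{FVZ} (2005) for the exact Galerkin correction, and passes to an inexact correction by a perturbation theorem of Notay \cite{Notay07} (2007), X.~Xu and C.-S.~Zhang \cite{XuZhang} (2020) or X.~Xu \cite{Xu21} (2021). The accuracy of the auxiliary solver must then be converted to the Galerkin norm, and an approximation estimate must be proved, as in Lemmas 3.1 and 3.5 of \cite{LXZ}.

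Here we prove the main results of \cite{LXZ}, Theorems 3.1 and 3.2 there, directly from their assumptions. The model problem is
\begin{equation}\label{eq:model}
\left\{
\begin{array}{rcll}
-\operatorname{div}(\bm a\bm\nabla u)&=&f&\text{in }\Omega,\\
u&=&0&\text{on }\partial\Omega,
\end{array}
\right.
\end{equation}
with a bounded polyhedral domain $\Omega\subset\mathbb R^d$ ($d=2,3$), a uniformly SPD tensor $\bm a\in[L^\infty(\Omega)]^{d\times d}$ and $f\in L^2(\Omega)$. The proof is simpler than the two routes above in three respects.
\begin{itemize}
\item It uses no identity for the convergence rate and no comparison with an exact two-level method. We decompose the error \emph{after} smoothing. One part is controlled by the energy that the smoother has just removed, and the other by the energy that the correction is about to remove. There is no coupling term to estimate.
\item The correction is handled by expanding one square, in the norm in which the accuracy of the auxiliary solver is given. This solver is not symmetrized or inverted, and no operator norm has to be converted.
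\item The decomposition needs no averaging operator. Its approximation and stability properties both follow from the fact that, on each element, all the functions involved take their values in one short interval.
\end{itemize}

The individual devices have precedents. Bounds for a residual by the energy lost in smoothing go back to Brandt \cite{Brandt}, McCormick \cite{McC}, and Ruge and St\"uben \cite{RS}; Lemmas \ref{lem:smooth} and \ref{lem:GS} are bounds of this classical type. Estimating the updated error by the decrease of energy is a familiar scheme in optimization \cite{LT,TX}. For a Galerkin auxiliary operator, the expansion in Lemma \ref{lem:correct} appears in the proof of \cite[Theorem 3.7]{Xu21}. Lemma \ref{lem:decomp} replaces \cite[Lemma 3.5]{LXZ}. It keeps the chains of neighbouring elements used there, and takes each nodal value from a single face, as Scott and Zhang \cite{SZ} do. Our contribution is to arrange these devices into a short proof of the full estimate, and all four lemmas are proved below.

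Section \ref{sec:pre} fixes the notation and recalls the HDG system. Section \ref{sec:alg} states the algorithm and the theorems and gives the proofs. Section \ref{sec:appl} applies the argument to repeated Gauss-Seidel sweeps and comments on particular discretizations.

\section{Preliminaries}\label{sec:pre}
\subsection{Notations}\label{ssec:not}

We write $(\cdot,\cdot)_D$ and $\langle\cdot,\cdot\rangle_{\partial D}$ for the inner products of $L^2(D)$ and $L^2(\partial D)$, and $\norm{\cdot}_D$, $\norm{\cdot}_{\partial D}$ for their norms. The subscript is dropped from $(\cdot,\cdot)_\Omega$. An SPD operator $A$ on an inner product space defines the inner product $(\cdot,\cdot)_A:=(A\cdot,\cdot)$, and $\norm{\cdot}_A$ stands for both the associated norm and the induced operator norm.

Throughout, $\Th$ is a conforming simplicial triangulation of $\Omega$ with set of faces $\mathcal F_h$, element diameters $h_T$ and shape regularity parameter $\rho:=\max_{T\in\Th}h_T^d/|T|$. We write $x\lesssim y$ if $x\leqslant Cy$ with $C$ depending only on $d$, $\Omega$, $\rho$, $\bm a$ and the polynomial degree $k$, and $x\sim y$ if also $y\lesssim x$. For $\lambda,\mu\in L^2(\mathcal F_h)$, let $m_T(\mu)$ be the mean of $\mu$ over $\partial T$ and put
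\begin{align*}
\inpro{\lambda,\mu}&:=\sum_{T\in\Th}h_T\langle\lambda,\mu\rangle_{\partial T},
&\norm{\mu}_*^2&:=\sum_{T\in\Th}h_T^{-1}\norm{\mu}_{\partial T}^2,\\
|\mu|_{h,\partial T}^2&:=h_T^{-1}\norm{\mu-m_T(\mu)}_{\partial T}^2,
&|\mu|_h^2&:=\sum_{T\in\Th}|\mu|_{h,\partial T}^2.
\end{align*}
Note that $|\mu|_h\leqslant\norm{\mu}_*$.

For a vertex $\bm x$ of $T$, consider $T$ and the elements reached from it by successively crossing interior faces that contain $\bm x$. If $\bm x$ is an interior vertex, these are all the elements containing $\bm x$. If $\bm x\in\partial\Omega$, one of them has a face on $\partial\Omega$. The patch $\omega_T$ consists of the elements obtained in this way from all vertices of $T$; on a Lipschitz domain it is the usual patch of elements touching $T$. The relation $T'\in\omega_T$ is symmetric. Shape regularity bounds the number of elements at a vertex and the ratio of diameters across a face, so
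\begin{equation}\label{eq:patch}
\#\omega_T\lesssim1,\qquad h_{T'}\sim h_T\quad\forall T'\in\omega_T.
\end{equation}

\subsection{HDG framework}

Fix $k\geqslant0$, let $P_k$ denote the polynomials of degree at most $k$, and set
\[
M_h:=\{\mu\in L^2(\mathcal F_h):\ \mu|_F\in P_k(F)\ \ \forall F\in\mathcal F_h,\ \ \mu|_{\partial\Omega}=0\}.
\]
An HDG method is specified by finite dimensional spaces $V(T)$, $\bm W(T)$ and a penalty function $\alpha_T\geqslant0$ on $\partial T$. Let $\bm c:=\bm a^{-1}$, and let $P_T^\partial$ be the $L^2(\partial T)$-projection onto the facewise polynomials of degree at most $k$. The local problem, assumed uniquely solvable, assigns to $\lambda\in L^2(\partial T)$ the pair $(u_\lambda,\bm\sigma_\lambda)\in V(T)\times\bm W(T)$ with
\begin{align*}
(\bm c\bm\sigma_\lambda,\bm\tau)_T+(u_\lambda,\operatorname{div}\bm\tau)_T&=\langle\lambda,\bm\tau\cdot\bm n\rangle_{\partial T}&&\forall\bm\tau\in\bm W(T),\\
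-(v,\operatorname{div}\bm\sigma_\lambda)_T+\langle\alpha_TP_T^\partial u_\lambda,v\rangle_{\partial T}&=\langle\alpha_T\lambda,v\rangle_{\partial T}&&\forall v\in V(T).
\end{align*}
Define $a_h:=\sum_{T\in\Th}a_T$, where
\[
a_T(\lambda,\mu):=(\bm c\bm\sigma_\lambda,\bm\sigma_\mu)_T+\langle\alpha_T(P_T^\partial u_\lambda-\lambda),P_T^\partial u_\mu-\mu\rangle_{\partial T}.
\]
The form $a_T$ is symmetric and depends only on the restrictions of its arguments to $\partial T$. The reduced HDG system for \eqref{eq:model} (see \cite{CGL,LXZ}) determines $\lambda_h\in M_h$ by
\begin{equation}\label{eq:sys}
a_h(\lambda_h,\mu)=(f,u_\mu)\quad\forall\mu\in M_h.
\end{equation}

\section{Two-level algorithm}\label{sec:alg}
\subsection{Algorithm description}

We recall the algorithm of \cite{LXZ}. Its auxiliary space is
\[
V_h:=\{v\in H_0^1(\Omega):\ v|_T\in P_1(T)\ \ \forall T\in\Th\}.
\]
The prolongation $I_h:V_h\to M_h$ is the $\inpro{\cdot,\cdot}$-orthogonal projection of the trace. Thus, on each face, $I_hv$ is the trace of $v$ if $k\geqslant1$ and the mean of $v$ if $k=0$. We equip $M_h$ with $\inpro{\cdot,\cdot}$ and $V_h$ with $(\cdot,\cdot)$, and mark the corresponding adjoints by a superscript $t$. The operators $\Ah$ on $M_h$ and $\tA$ on $V_h$ are given by
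\[
\inpro{\Ah\lambda,\mu}=a_h(\lambda,\mu),\qquad(\tA u,v)=(\bm a\bm\nabla u,\bm\nabla v).
\]
Let a linear smoother $\Rh:M_h\to M_h$ and a linear auxiliary solver $\tR:V_h\to V_h$ be given. For $\eta\in M_h$ put $\Bh\eta:=\mu^4$, where
\begin{align*}
\mu^1&:=\Rh\eta,\\
\mu^2&:=\mu^1+I_h\tR I_h^t(\eta-\Ah\mu^1),\\
\mu^3&:=\mu^2+I_h\tR^tI_h^t(\eta-\Ah\mu^2),\\
\mu^4&:=\mu^3+\Rh^t(\eta-\Ah\mu^3).
\end{align*}

\begin{algorithm}
Write \eqref{eq:sys} as $\Ah\lambda_h=b_h$. Starting from $\lambda_h^0=0$, compute
\[
\lambda_h^j:=\lambda_h^{j-1}+\Bh(b_h-\Ah\lambda_h^{j-1}),\qquad j=1,2,\ldots
\]
\end{algorithm}

\subsection{Main results}

Set $\oR:=\Rh^t+\Rh-\Rh^t\Ah\Rh$ and
\[
\cM:=\nt{I-\tR\tA},\qquad\cN:=\nt{I-\tA^{-1}I_h^t\Ah I_h}.
\]
The following three assumptions are those of \cite{LXZ}.

\begin{assumption}\label{as:1}
$a_T(\lambda,\lambda)\sim|\lambda|_{h,\partial T}^2$ for all $\lambda\in M_h$ and $T\in\Th$.
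\end{assumption}

\begin{assumption}\label{as:2}
$\cN<1$ and
\[
\sqrt{\frac{1+\cN}{1-\cN}}\,\big[(1+\cN)\cM+\cN\big]<1.
\]
\end{assumption}

\begin{assumption}\label{as:3}
The smoother $\Rh$ is SPD, the eigenvalues of $\Rh\Ah$ lie in $(0,\omega)$ for some $0<\omega<2$, and
\begin{equation}\label{eq:as3}
\norm{\mu}_{\oR^{-1}}\lesssim\norm{\mu}_*\quad\forall\mu\in M_h.
\end{equation}
\end{assumption}

Assumption \ref{as:1} makes $\Ah$ SPD, because $|\cdot|_h$ is a norm on $M_h$. Assumption \ref{as:2} will serve only to ensure the positivity of
\[
\theta_h:=1-\cM^2-\cN(1+\cM)^2\leqslant1.
\]

\begin{rem}\label{rem:theta}
With $q:=(1+\cN)\cM+\cN$ we have
\[
1-q^2=(1+\cN)(1+\cM)\big[1-\cM-\cN(1+\cM)\big]=(1+\cN)\theta_h.
\]
Hence Assumption \ref{as:2} gives $(1+\cN)\theta_h\geqslant1-\frac{1+\cN}{1-\cN}q^2>0$.
\end{rem}

\begin{thm}\label{thm:1}
Let Assumptions \ref{as:1} and \ref{as:3} hold and let $\theta_h>0$. Then
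\begin{equation}\label{eq:main}
\nA{I-\Bh\Ah}=1-\frac1K\qquad\text{with}\qquad1\leqslant K\lesssim\frac1{\theta_h}.
\end{equation}
In particular, Assumptions \ref{as:1}--\ref{as:3} imply \eqref{eq:main} and
\begin{equation}\label{eq:LXZ}
K\lesssim1+\cN+\frac{(1+\cN)/(2-\omega)}{1-\frac{1+\cN}{1-\cN}\big[(1+\cN)\cM+\cN\big]^2}.
\end{equation}
\end{thm}

\begin{thm}\label{thm:2}
Suppose that $\Rh$ is one Gauss-Seidel sweep over the standard nodal basis of $M_h$, in any order. If Assumption \ref{as:1} holds and $\theta_h>0$, then \eqref{eq:main} holds. In particular, Assumptions \ref{as:1}--\ref{as:2} imply \eqref{eq:main}, and \eqref{eq:LXZ} with $\omega=1$.
\end{thm}

\begin{rem}
The last assertions of these theorems are Theorems 3.1 and 3.2 of \cite{LXZ}. Since $1/\theta_h=(1+\cN)/(1-q^2)$, the bound \eqref{eq:main} drops the factors $1/(2-\omega)$ and $(1+\cN)/(1-\cN)$ from \eqref{eq:LXZ}. The first of these factors can also be avoided by the algebraic theory of \cite{FVZ,Notay07,Xu21}.
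\end{rem}

\subsection{Convergence analysis}

The smoothing step and the correction step act on the error by
\[
\Sh:=I-\Rh\Ah,\qquad\Ch:=I-I_h\tR I_h^t\Ah.
\]
The third and fourth steps in $\Bh$ act by the $a_h$-adjoints $\Ch^*$ and $\Sh^*$. Therefore $I-\Bh\Ah=(\Ch\Sh)^*\Ch\Sh$ and
\begin{equation}\label{eq:half}
\nA{I-\Bh\Ah}=\nA{\Ch\Sh}^2.
\end{equation}

\subsubsection{Proof of Theorem \ref{thm:1}}

The first two lemmas bound the residual before the correction, and after the smoothing, by the energy lost in the respective step.

\begin{lem}\label{lem:correct}
Let Assumption \ref{as:1} hold and let $\theta_h>0$. Then $\nA{\Ch}\leqslant1$ and
\begin{equation}\label{eq:correct}
\theta_h\,a_h(w,I_hv)^2\leqslant\big(\nA{w}^2-\nA{\Ch w}^2\big)\nt{v}^2\quad\forall w\in M_h,\ v\in V_h.
\end{equation}
\end{lem}
\begin{proof}
Put $y:=\tA^{-1}I_h^t\Ah w$ and $z:=\tR\tA y$, so that $\Ch w=w-I_hz$ and $a_h(w,I_hv)=(y,v)_{\tA}$ for all $v\in V_h$. The definitions of $\cM$ and $\cN$ give $\nt{y-z}\leqslant\cM\nt{y}$ and $\nA{I_hz}^2\leqslant(1+\cN)\nt{z}^2$. In particular $\nt{z}\leqslant(1+\cM)\nt{y}$, and
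\begin{align*}
\nA{w}^2-\nA{\Ch w}^2&=2(y,z)_{\tA}-\nA{I_hz}^2\\
&\geqslant\nt{y}^2-\nt{y-z}^2-\cN\nt{z}^2\ \geqslant\ \theta_h\nt{y}^2.
\end{align*}
Now apply the Cauchy-Schwarz inequality to $(y,v)_{\tA}$.
\end{proof}

\begin{lem}\label{lem:smooth}
Let Assumptions \ref{as:1} and \ref{as:3} hold. Then $\nA{\Sh}\leqslant1$ and
\begin{equation}\label{eq:smooth}
a_h(\Sh e,\mu)^2\lesssim\big(\nA{e}^2-\nA{\Sh e}^2\big)\norm{\mu}_*^2\quad\forall e,\mu\in M_h.
\end{equation}
\end{lem}
\begin{proof}
The operator $\Sh$ is $a_h$-self-adjoint with eigenvalues in $(-1,1)$, and $\oR\Ah=I-\Sh^2$. Hence $\nA{\Sh}\leqslant1$, $\oR$ is SPD, and
\begin{align*}
\norm{\Ah\Sh e}_{\oR}^2&=a_h\big((I-\Sh^2)\Sh^2e,e\big)\\
&\leqslant a_h\big((I-\Sh^2)e,e\big)=\nA{e}^2-\nA{\Sh e}^2.
\end{align*}
Since $|a_h(\Sh e,\mu)|\leqslant\norm{\Ah\Sh e}_{\oR}\norm{\mu}_{\oR^{-1}}$, the claim follows from \eqref{eq:as3}.
\end{proof}

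\begin{lem}\label{lem:decomp}
For every $w\in M_h$ there is $v\in V_h$ with
\[
\norm{w-I_hv}_*^2+\nt{v}^2\lesssim|w|_h^2.
\]
\end{lem}
\begin{proof}
At each interior vertex $\bm x$, let $v(\bm x)$ be any value that $w$ takes on a face containing $\bm x$. At boundary vertices let $v(\bm x)=0$.

Let $J_T$ be the smallest closed interval containing the values of $w$ on the faces of $T$. The inverse estimate $\norm{p}_{L^\infty(F)}^2\lesssim h_T^{1-d}\norm{p}_F^2$ for $p\in P_k(F)$, applied to $w-m_T(w)$ on each face $F$ of $T$, bounds its length:
\begin{equation}\label{eq:osc}
h_T^{d-2}|J_T|^2\lesssim|w|_{h,\partial T}^2.
\end{equation}
Elements with a common face have intersecting intervals. So $\widehat J_T:=\bigcup_{T'\in\omega_T}J_{T'}$ is an interval, of length at most $\sum_{T'\in\omega_T}|J_{T'}|$. It contains $v(\bm x)$ for every vertex $\bm x$ of $T$; for $\bm x\in\partial\Omega$ this is because $\omega_T$ then has a boundary face, where $w=0$. By convexity, $\widehat J_T$ contains all values of $v$ on $T$, and hence those of $I_hv$ on $\partial T$. Thus $|w-I_hv|\leqslant|\widehat J_T|$ on $\partial T$ and, by shape regularity, $|\bm\nabla v|\lesssim h_T^{-1}|\widehat J_T|$ on $T$. With \eqref{eq:patch} and \eqref{eq:osc} we get
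\[
h_T^{-1}\norm{w-I_hv}_{\partial T}^2+(\bm a\bm\nabla v,\bm\nabla v)_T\lesssim h_T^{d-2}|\widehat J_T|^2\lesssim\sum_{T'\in\omega_T}|w|_{h,\partial T'}^2.
\]
Each element lies in boundedly many patches, so summation over $T$ proves the lemma.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:1}]
Choose $e\in M_h$ with $\nA{e}=1$ at which the norm of $\Ch\Sh$ is attained, and put
\[
w:=\Sh e,\qquad\delta:=1-\nA{\Ch w}^2.
\]
By \eqref{eq:half}, $\nA{I-\Bh\Ah}=1-\delta$. The energy losses $\nA{e}^2-\nA{w}^2$ and $\nA{w}^2-\nA{\Ch w}^2$ are nonnegative and add up to $\delta$, so each is at most $\delta$. Take $v$ from Lemma \ref{lem:decomp} for this $w$. By \eqref{eq:smooth}, \eqref{eq:correct}, $\theta_h\leqslant1$ and Assumption \ref{as:1},
\begin{align*}
\nA{w}^2&=a_h(w,w-I_hv)+a_h(w,I_hv)\\
&\lesssim\sqrt\delta\,\norm{w-I_hv}_*+\sqrt{\delta/\theta_h}\,\nt{v}\ \lesssim\ \sqrt{\delta/\theta_h}\,\nA{w}.
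\end{align*}
Hence $1\leqslant\delta+\nA{w}^2\lesssim\delta/\theta_h$. This shows that $0<\delta\leqslant1$ and that \eqref{eq:main} holds with $K=1/\delta$. Under Assumption \ref{as:2}, the bound \eqref{eq:LXZ} follows from Remark \ref{rem:theta} and $1\leqslant2/(2-\omega)$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:2}}

The preceding proof used the smoother only through the conclusions of Lemma \ref{lem:smooth}. Theorem \ref{thm:2} is therefore a consequence of the next lemma. Let $\eta_1,\ldots,\eta_N$ be the nodal basis of $M_h$, in the order of the sweep. Each $\eta_i$ is supported on one face, and the basis on each face is the affine image of a fixed reference basis.

\begin{lem}\label{lem:GS}
Let Assumption \ref{as:1} hold and let $\Rh$ be one Gauss-Seidel sweep. Then $\nA{\Sh}\leqslant1$ and \eqref{eq:smooth} holds.
\end{lem}
\begin{proof}
The sweep takes $e_0:=e$ to $e_N=\Sh e$ by the steps $e_i:=e_{i-1}-\xi_i$, where $\xi_i\in\operatorname{span}\{\eta_i\}$ is determined by $a_h(e_i,\eta_i)=0$. By Pythagoras' theorem,
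\[
\nA{e}^2-\nA{\Sh e}^2=\sum_j\nA{\xi_j}^2\geqslant0.
\]
Write $\mu=\sum_i\mu_i$ with $\mu_i\in\operatorname{span}\{\eta_i\}$. Then
\[
a_h(\Sh e,\mu)=\sum_ia_h(e_N-e_i,\mu_i)=-\sum_{i<j}a_h(\xi_j,\mu_i).
\]
A term vanishes unless the faces carrying $\eta_i$ and $\eta_j$ belong to a common element, so each index occurs in boundedly many nonzero terms. The Cauchy-Schwarz inequality gives
\[
a_h(\Sh e,\mu)^2\lesssim\sum_j\nA{\xi_j}^2\ \sum_i\nA{\mu_i}^2.
\]
Finally, $\sum_i\nA{\mu_i}^2\lesssim\sum_i\norm{\mu_i}_*^2\lesssim\norm{\mu}_*^2$, by Assumption \ref{as:1} and the equivalence of norms on $P_k$ of the reference face.
\end{proof}

\section{Applications}\label{sec:appl}
\subsection{Symmetric and repeated Gauss-Seidel sweeps}

In \cite[Appendix A]{LXZ} the symmetric Gauss-Seidel smoother is treated by a separate verification of Assumption \ref{as:3}. That step can now be omitted, since \eqref{eq:smooth} is inherited from the last sweep.

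\begin{pro}
Let Assumption \ref{as:1} hold and let $\theta_h>0$. If $\Rh$ consists of $m\geqslant1$ successive Gauss-Seidel sweeps over the nodal basis, each in an arbitrary order, then \eqref{eq:main} holds with a constant independent of $m$.
\end{pro}
\begin{proof}
Let $e'$ be the error obtained from $e$ by the first $m-1$ sweeps. Lemma \ref{lem:GS} gives $\nA{\Sh e}\leqslant\nA{e'}\leqslant\nA{e}$ and
\[
a_h(\Sh e,\mu)^2\lesssim\big(\nA{e'}^2-\nA{\Sh e}^2\big)\norm{\mu}_*^2.
\]
Thus the conclusions of Lemma \ref{lem:smooth} hold, and the proof of Theorem \ref{thm:1} applies.
\end{proof}

\subsection{HDG and weak Galerkin methods}

Section \ref{sec:alg} uses nothing about $a_h$ except that it is a sum of symmetric forms $a_T$ which depend only on values on $\partial T$ and satisfy Assumption \ref{as:1}. Its results therefore hold for any reduced WG system with these properties. The verification of Assumptions \ref{as:1} and \ref{as:2} for particular HDG and WG methods is a separate matter from the convergence theorems. For it we refer to \cite[Section 4]{LXZ} and the references given there. When $\cN=0$, every auxiliary solver with $\cM<1$ is admissible, and \eqref{eq:main} reads $K\lesssim1/(1-\cM^2)$.

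\end{document}
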